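# Tight Bounds for Deterministic Independent Learning of Winning Strategies in Terminal Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

A player repeatedly plays an unknown finite positional game, follows a deterministic learning rule, and observes only his/her own positions and the result of each play. We give a single rule, using at most one counter per position, that learns both to win and to avoid losing. From a position where a draw can be secured, it loses fewer plays than the game has *positions*. From a position where a win can be forced within $h$ own moves, it fails to win at most $hE$ plays, where $E$ is the number of edges of the game graph. We prove that the order $hE$ is optimal among all such rules, whatever their memory. In particular, the worst-case number of plays not won is $\Theta(E^2)$. This corrects a linear bound stated by Böhme, Göring, Tuza and Unger, which fails when the game graph has cycles.

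## 1 Introduction

When the graph of a positional game is known, a winning strategy can be computed backwards from the terminal positions. A player who knows only his/her own moves has to find it by playing, and it is natural to ask how many plays this costs.

Böhme, Göring, Tuza and Unger [3] studied this question for *independent* learning, in which the player sees nothing of the other players' moves. They showed that a player who can secure a draw need not lose more plays than he/she has moves. Their main theorem on winning [3, Theorem 4.6] asserts the same linear bound for the plays not won from a winning position. (Our numbering refers to their manuscript of 19 September 2006, the version we have examined.)

That assertion is correct for acyclic games, but not in general. In Subsection 4.1 we give a game with six positions in which their rule loses forever from a winning position. We then determine the optimal bounds for deterministic independent rules.

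* One rule serves for both winning and drawing. The number of plays lost through a drawing position is at most the number of non-drawing positions to which the player has a move. This is linear in the number of positions rather than edges, and it is attained (Theorem 4.3(a)).
* The same rule fails to win at most $hE$ plays starting at a position from which a win can be forced in $h$ own moves. In fact only the moves within $h$ own steps of that position need to be counted (Theorem 4.3(b)).
* Every deterministic independent rule, even with unlimited memory, can be forced to draw $\Omega(hE)$ plays from such a position (Theorem 4.5 and Corollary 4.6). Hence the linear bound cannot be rescued by changing the rule, and linear-size memory already gives the optimal order.

Our rule builds on known ideas. It marks losing moves backwards, as in [3], and its counters are updated as in Korf's LRTA* [6] and its min-max version by Koenig and Simmons [5]. Its treatment of draws resembles the demotion of rules in on-line learning of decision lists [2, 8]. The main new result is the lower bound. The tight bounds in [5] count the moves of one particular algorithm, whereas ours counts entire plays and applies to all deterministic independent rules. Other related work treats game trees, where no position can recur [4], or stochastic games with private positions in which both players take part in the learning [1].

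**Standard notation.** We write $\mathbb N_0$ for the set of non-negative integers, and put $\infty+1=\infty$. Walks and paths are directed and may consist of a single vertex.

## 2 Terminal games

We use the model of [3]. A *terminal game* has a set $X$ of positions, a set $P$ of players, and the following data.

(G1) Each $x\in X$ has a set $N(x)\subseteq X$ of successors. The positions without successors form the set $T$ of *terminal* positions.

(G2) The set $X\setminus T$ is partitioned into sets $X_p$, $p\in P$.

(G3) Each player $p$ has a set $W_p\subseteq T$.

The *graph* $G$ of the game has an edge from $x$ to each member of $N(x)$. Let $R(x)$ be the set of positions reachable from $x$, including $x$. All games below are *locally finite*, that is, every $R(x)$ is finite.

A *$p$-strategy* selects a successor of each position in $X_p$. A *play* consists of an initial position and a strategy for every player. Its *trace* follows these strategies until a terminal position is reached or a position occurs for the second time. In the latter case the play is *drawn*. In the former, $p$ *wins* if the terminal position lies in $W_p$ and *loses* otherwise.

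From now on the learning player $p$ is fixed. The members of $X_p$ are called *own positions*, and their successors are called *targets*. Let $Z$ be the set of all targets, and let

$$Z(x)=\bigcup_{y\in R(x)\cap X_p}N(y).$$

We define $Z_j(x)\subseteq Z(x)$ in the same way, but take the union only over those $y\in X_p$ that end a path from $x$ containing at most $j$ own positions.

## 3 Winning and drawing strategies

For a $p$-strategy $f$, let $G_f$ be obtained from $G$ by keeping, at each own position $y$, only the edge to $f(y)$. The other players can make a trace follow any path of $G_f$, and also any edge of $G_f$ that leads from the end of this path back into it.

Accordingly, $f$ is *drawing at $x$* if no member of $T\setminus W_p$ is reachable from $x$ in $G_f$. It is *winning at $x$* if, in addition, no cycle of $G_f$ is reachable from $x$. Let $B$ be the set of *drawing positions*, those at which some strategy is drawing. Winning positions are defined likewise, and they belong to $B$.

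The *depth* $h(x)$ is the least $h$ for which some $f$ is winning at $x$ and every path of $G_f$ from $x$ contains at most $h$ own positions. If $x$ is not winning, then $h(x)=\infty$. A finite depth is at most $|R(x)\cap X_p|$.

Call a finite walk *passive* if none of its positions, except possibly the last, lies in $X_p$.

**Proposition 3.1**

*(a) If a passive walk leads from $x$ to $x'$, then $h(x')\le h(x)$, and $x\in B$ implies $x'\in B$.*

*(b) Let $y\in X_p$. If $h(y)<\infty$, then $h(z)\le h(y)-1$ for some $z\in N(y)$. If $y\in B$, then $N(y)\cap B\ne\emptyset$.*

*(c) If a passive walk leads from $x$ to $T\setminus W_p$, then $x\notin B$. If an infinite walk from $x$ avoids $X_p$, then $h(x)=\infty$.*

**Proof.** Passive walks belong to every $G_f$, and so do infinite walks avoiding $X_p$. The latter contain cycles, by local finiteness. This gives (c).

A strategy $f$ that is winning or drawing at a position has the same property at every position reachable from there in $G_f$. In the winning case the reachable part is acyclic, so a path from the later position extends to a path from the earlier one. This gives (a), and it gives (b) with $z=f(y)$. □

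## 4 Learning to win or to achieve a draw

### 4.1 Learning rules

The *view* of a play consists of the subsequence of own positions in its trace, together with the result: won, drawn or lost. An *independent rule* determines the next strategy of $p$ from $X_p$, the lists $N(y)$ for $y\in X_p$, and the views of all earlier plays. Such a rule is deterministic, but its memory is unrestricted. The independent 1-learning rules of [3], started from any prescribed strategy, are special cases. Initial positions and the strategies of the other players may change arbitrarily between plays.

The rule LNWP of [3] starts with the first move of every list. After a play that is not won, it takes the last own position of the trace whose list is not exhausted, and advances to the next move there.

**Example 4.1** Consider the following game, in which $w,l$ are terminal and $W_p=\{w\}$.

| position | $a$ | $b$ | $y$ | $x$ |
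|---|---|---|---|---|
| player | $q$ | $q$ | $p$ | $p$ |
| successors, in order | $b,x$ | $y$ | $x,w$ | $b,l$ |

The strategy $y\mapsto w$, $x\mapsto b$ is winning at all four non-terminal positions. Let $p$ apply LNWP, and let every play start at $a$. If $q$ first moves to $b$, the trace is $a,b,y,x,b$. This is a draw, so $p$ switches to $l$ at $x$. From then on $q$ moves to $x$. Every trace is $a,x,l$, the list of $x$ is exhausted, and $p$ loses all remaining plays.

This contradicts [3, Theorem 4.6]. The proof of [3, Proposition 4.5(a)] assumes that if a good move occurs in a play that is not won, then a bad move occurs later in the trace. On a cycle, the bad move may have occurred earlier.

### 4.2 Least Counter

Player $p$ keeps a counter $c(z)\in\mathbb N_0\cup\{\infty\}$ for each target $z$, initially zero. For $y\in X_p$ put

$$v(y)=1+\min_{z\in N(y)}c(z),$$

always evaluated at the current counters. To *raise $c(z)$ to $t$* means to replace it by $\max\{c(z),t\}$.

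**LC algorithm (Least Counter).** At every own position, $p$ selects a successor with least counter, breaking ties in any fixed way. Nothing changes after a play that is won or contains no own position. Otherwise, let $y_1,\dots,y_k$ be the distinct own positions of the trace in order of first occurrence, and let $z_i$ be the target selected at $y_i$.

(C1) If the play is lost, raise $c(z_k)$ to $\infty$. If it is drawn, raise $c(z_k)$ to $\min_j v(y_j)$.

(C2) Then, for $i=k-1,\dots,1$, raise $c(z_i)$ to $v(y_{i+1})$.

**Proposition 4.2** *At all times, every target $z$ satisfies $c(z)\le h(z)$, and $c(z)<\infty$ if $z\in B$. Likewise, every $y\in X_p$ satisfies $v(y)\le h(y)$, and $v(y)<\infty$ if $y\in B$.*

**Proof.** By Proposition 3.1(b), the assertions on $v$ follow from those on $c$. These hold initially, and we check that each raise preserves them.

In (C2) a passive walk leads from $z_i$ to $y_{i+1}$, so Proposition 3.1(a) applies. In (C1) after a loss, Proposition 3.1(c) gives $z_k\notin B$, and hence $h(z_k)=\infty$.

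Consider (C1) after a draw. Since $v(y_k)=c(z_k)+1$, a finite counter stays finite. Follow the strategies of the play forever from $z_k$. This walk uses only positions of the trace. If it avoids $X_p$, then $h(z_k)=\infty$. Otherwise it contains a passive walk from $z_k$ to some $y_j$, and $v(y_j)\le h(y_j)\le h(z_k)$. □

**Theorem 4.3** *Let $p$ apply LC in any sequence of plays of a locally finite terminal game, and let $x\in X$.*

*(a) If $x\in B$, then the number of lost plays whose trace contains $x$ is at most*

$$\min\Big\{\,|Z(x)\setminus B|,\ \sum_{y\in R(x)\cap X_p}\big(|N(y)|-1\big)\Big\}.$$

*(b) If $h=h(x)<\infty$, then the number of plays that start at $x$ and are not won is at most*

$$\sum_{j=1}^{h}|Z_j(x)|\le h\,|Z(x)|.$$

*(c) If the game is finite and $h(x)<\infty$, then at most $h(x)|Z|$ plays whose trace contains $x$ are not won.*

**Proof.** For a given play, let $a_i$ be the value of $c(z_i)$ before the update. At that time $v(y_i)=a_i+1$. Counters never decrease.

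(a) Consider a lost play through $x$. By Proposition 3.1(a),(c), its trace has an own position at or after $x$, and the first one, say $y_{i_0}$, lies in $B$. Thus $v(y_{i_0})$ is always finite.

Let $i$ be the largest index for which $v(y_i)$ is finite immediately after step $i$ of the update, counting (C1) as step $k$. Then $i\ge i_0$, so $y_i\in R(x)$. By the choice of $i$, step $i$ raises $c(z_i)$ to $\infty$. On the other hand $a_i$ is finite, because $v(y_i)$ is. Hence $c(z_i)$ becomes infinite during this update.

Different plays therefore yield different targets $z_i$, and these lie in $Z(x)\setminus B$ by Proposition 4.2. Moreover, $y_i$ retains a successor with finite counter, so a position $y$ occurs as $y_i$ for at most $|N(y)|-1$ plays. This proves both bounds.

(b) Consider a play from $x$ that is not won. Proposition 3.1(c) gives $k\ge1$, and $a_1+1\le h(y_1)\le h$. Let $i$ be the least index such that $i=k$ or $a_{i+1}\ge a_i$. Then $a_1>\dots>a_i$, whence $a_i\le h-i$.

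The counter of $z_i$ strictly increases. If $i<k$, step (C2) raises it to at least $a_{i+1}+1$. If $i=k$, then $a_k$ is the least of the $a_j$, and (C1) raises it to at least $a_k+1$.

Put $j=h-a_i$. Then $i\le j\le h$ and $z_i\in Z_i(x)\subseteq Z_j(x)$. A counter leaves each value at most once, so different plays yield different pairs $(j,z_i)$.

(c) In a play through $x$ that is not won, follow the strategies onwards from $x$. By Proposition 3.1(c) they reach an own position, and the first such position $y_j$ has $a_j\le h(x)-1$. Choose $i$ with $a_i$ least. As in (b), the counter of $z_i$ strictly increases. So some counter leaves one of the values $0,\dots,h(x)-1$, which can happen at most $h(x)|Z|$ times. □

The bound in (a) is attained. Let $x$ be an own position with $n$ terminal successors, exactly one of them in $W_p$. For any independent rule, choose that one outside the first $n-1$ targets that the rule tries while losing. Then $n-1$ plays are lost.

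If $G$ is acyclic, no draws occur, and (a) bounds all plays through $x\in B$ that are not won.

### 4.3 A matching lower bound

We first produce a long sequence of views, and only afterwards a game in which they occur. The construction nests searches inside one another. Most inner searches turn out to be futile, because their draws are explained by a bad move higher up. Their positions can then be used again.

Fix $n\ge2$. Let $L$ be the least positive integer with $\prod_{\ell=1}^L(\ell+1)^2\ge n$. Put

$$d_\ell=(\ell+1)^2\quad(1\le \ell<L),\qquad d_L=\Big\lceil \frac{n}{d_1\cdots d_{L-1}}\Big\rceil,\qquad D=d_1\cdots d_L .$$

Then $2\le d_L\le(L+1)^2$, $n\le D\le2n$, and $2^L\le D$.

Take a rooted tree whose root has level $L$ and in which each vertex of level $\ell\ge1$ has $d_\ell$ children, of level $\ell-1$. Each leaf *carries* one own position, with two moves. Each inner vertex carries two own positions, each with one move *pointing to* each child. Every move has a target of its own.

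A *test* at a vertex $u$ receives $p$-strategies one at a time. It answers each with a *route*, which is a sequence of positions carried by the vertices of a downward path from $u$. When the test is *complete*, it stops answering and yields an ordered list $\Lambda$ of positions, with one *right* move for each. Tests are defined recursively.

(T1) At a leaf carrying $y$, the test answers one strategy with the route $(y)$ and is then complete. Its list is $(y)$. The right move is the one that the strategy did not select.

(T2) At an inner vertex carrying $y^1,y^2$, the test has two rounds.

* Round 1 opens a new test at every child. Round 2 opens a new test at every child except $w_1$, defined below.
* In round $i$, suppose that the move of the received strategy $f$ at $y^i$ points to $w$. If $w$ has an incomplete test of this round, then $f$ is handed to it, and the answer is $y^i$ followed by the answer of that test. Otherwise the answer is $(y^i)$.
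* Round $i$ ends as soon as all its tests are complete. Let $w_i$ be the child whose test was completed last, and let $\Lambda_i$ be the list of that test.

After round 2 the test is complete, with list $(\Lambda_1,y^1,\Lambda_2,y^2)$. The right move at $y^i$ is the one pointing to $w_i$. The other right moves are inherited from $\Lambda_1$ and $\Lambda_2$.

**Proposition 4.4** *A complete test at a vertex $u$ of level $\ell$, with list $\Lambda$, has the following properties.*

*(a) It has answered at least $\prod_{j=1}^{\ell}(2d_j-1)$ strategies.*

*(b) The list $\Lambda$ consists of all positions carried by a complete binary subtree of height $\ell$ rooted at $u$. If the right move at $y\in\Lambda$ points to $w$, then the positions carried by $w$ precede $y$ in $\Lambda$.*

*(c) The route answering a strategy $f$ meets $\Lambda$. At the position of this route that comes first in $\Lambda$, the move of $f$ is not right.*

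**Proof.** We use induction on $\ell$; the case $\ell=0$ is (T1). The two rounds complete $d_\ell+(d_\ell-1)$ tests, and each strategy is handed to at most one of them. This gives (a). Part (b) follows from the form of the list, since $w_1\ne w_2$.

For (c), let $f$ be answered in round $i$, and let its move at $y^i$ point to $w$.

*Case 1:* $w\ne w_i$. Then $f$ is not right at $y^i$. Any further positions of the route lie in the subtree of $w$. If $i=1$, the predecessors of $y^1$ in $\Lambda$ lie in the subtree of $w_1$. If $i=2$, the predecessors of $y^2$ are $y^1$ and positions in the subtrees of $w_1$ and $w_2$, and nothing is handed to $w_1$ in this round. In either case no position of the route precedes $y^i$.

*Case 2:* $w=w_i$. The test at $w_i$ is incomplete until the round ends, so $f$ was handed to it. By induction the route meets $\Lambda_i$, and $f$ is not right at the first position of $\Lambda_i$ that it meets. The only other member of $\Lambda$ on the route is $y^i$, which comes after $\Lambda_i$. □

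**Theorem 4.5** *For every independent rule and all integers $n\ge2$, $r\ge1$, there are a finite two-player terminal game with at most $648rn$ edges and a position $x_0$ such that*

*(i) $x_0$ is winning for $p$, with $h(x_0)\le54n$;*

*(ii) if $p$ applies the rule and all plays start at $x_0$, then the opponent can make the first $rn^2$ plays end in a draw.*

**Proof.** Assume first that $r=1$.

*The views.* We carry out $K=\lceil n/2^{L-1}\rceil$ tests at the root, one after another. After each, the positions of its list are removed from the tree and replaced by new positions with the same numbers of moves. By Proposition 4.4(b), the number of new positions at each level does not depend on the course of the tests. Hence $X_p$ and the lists $N(y)$, $y\in X_p$, can be fixed in advance and given to the rule.

Since $d_L\geq 2$ and $\sum_{\ell\ge1}(\ell+1)^{-2}<2/3$, we have

$$\prod_{\ell=1}^L(2d_\ell-1)=2^LD\prod_{\ell=1}^L\Big(1-\frac1{2d_\ell}\Big)\ge 2^LD\cdot\frac34\cdot\frac23=2^{L-1}D .$$

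Completing all $K$ tests therefore takes at least $nD\ge n^2$ strategies.

We take the first $n^2$ strategies from the rule, reporting each route to it as the view of a drawn play. After that we supply auxiliary strategies whose moves point to children with incomplete tests. Each of these completes a test at a leaf, so all $K$ tests are eventually completed.

*The order.* Number the own positions $y_1,\dots,y_m$ as follows. First come the $K$ lists, in the order in which they were produced. Then come the positions left on the tree, by increasing level, each with an arbitrarily chosen right move.

If a move $a$ of $y$ points to $w$, let $S(y,a)$ be the set of positions carried by $w$ while $y$ is on the tree. This set does not change during that time: by Proposition 4.4(b), whenever the positions of $w$ are replaced, so are those of its parent. Thus $|S(y,a)|\le2$. For positions at leaves put $S(y,a)=\emptyset$. The numbering has two properties.

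(O1) If $a$ is the right move at $y_j$, then $S(y_j,a)\subseteq\{y_1,\dots,y_{j-1}\}$.

(O2) If a root test answers $f$ with a route, then $f$ is not right at the position of least index on that route.

For removed positions, (O1) is Proposition 4.4(b). For the others it follows from the ordering by levels. For (O2), note that a route contains no position removed earlier, and that the list of the current root test precedes all other positions then on the tree. So Proposition 4.4(c) applies.

*The game.* The opponent $q$ owns the targets $z(y,a)$ and further positions $x_0,e_1,\dots,e_m,b_1,\dots,b_m$. There is one terminal position $b_0$, and $W_p=\{b_0\}$. Put

$$N(x_0)=\{e_j\mid y_j\text{ was ever carried by the root}\},\qquad N(e_j)=\{y_j\},\qquad N(b_j)=\{e_j,b_{j-1}\},$$

$$N(z(y_j,a))=\{e_i\mid y_i\in S(y_j,a)\}\ \cup\ \begin{cases}\{b_{j-1}\}&\text{if $a$ is right,}\\ \{b_m\}&\text{otherwise.}\end{cases}$$

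Let $f^*$ select all the right moves. By (O1), every edge of $G_{f^*}$ reachable from $x_0$ goes to the left in the sequence

$$b_0,\ f^*(y_1),\ y_1,\ e_1,\ b_1,\ \dots,\ f^*(y_m),\ y_m,\ e_m,\ b_m,\ x_0 .$$

Hence $f^*$ is winning at $x_0$, and $h(x_0)\le m$.

Now let $f$ be one of the $n^2$ strategies supplied by the rule. Let $y_{j_1},\dots,y_{j_k}$ be its route, and put $i=\min_t j_t$. The opponent moves from $x_0$ to $e_{j_1}$, and from $f(y_{j_t})$ to $e_{j_{t+1}}$ for $t<k$. These edges exist by the definition of $S$.

From $f(y_{j_k})$ the opponent enters the chain of the $b_j$. If $f$ is not right at $y_{j_k}$, the chain is entered at $b_m$. Otherwise it is entered at $b_{j_k-1}$, and $i\le j_k-1$ by (O2). In both cases $q$ can descend to $b_i$ and move to $e_i$. This is the first repeated position, so these choices define a $q$-strategy. The play is drawn, and its view is the one we reported.

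By induction on the number of plays, the rule chooses in this game exactly the strategies that it supplied. This proves (ii).

*The size.* Let $M$ be the total number of moves of $p$. The positions left on the tree have at most

$$2D+\sum_{\ell=1}^L\frac{2D}{d_1\cdots d_{\ell-1}}\le6D\le12n$$

moves. Since $\sum_{\ell\ge1}(\ell+1)^22^{-\ell}=11$, the positions of one list have at most

$$2^{L+1}+\sum_{\ell=1}^L2^{L-\ell+1}(\ell+1)^2\le24\cdot2^L$$

moves. Also $K2^L\le2n+2^L\le4n$. Hence $M\le108n$ and $m\le M/2\le54n$, which proves (i). At most $3M$ edges leave the targets, and at most $4m$ leave the other positions of $q$. The game thus has at most $6M\le648n$ edges.

For general $r$, take $r$ disjoint supplies of own positions. Carry out the construction on each in turn, using the next $n^2$ strategies of the rule, and identify the $r$ initial positions. Every play stays in one copy, so the bound on the depth is unchanged. □

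**Corollary 4.6** *Let $H\ge108$ and $E\ge12H$ be integers. Consider finite terminal games with at most $E$ edges, played from a fixed initial position of depth at most $H$. The least worst-case number of plays not won, over all independent rules, is $\Theta(EH)$, and LC attains this order. If the initial position is only required to be winning, this number is $\Theta(E^2)$.*

**Proof.** Theorem 4.3(b) gives the upper bound $EH$. For the lower bound, apply Theorem 4.5 with $n=\lfloor H/54\rfloor$ and $r=\lfloor E/(648n)\rfloor\ge1$. Then

$$rn^2\ge \frac{En}{1296}\ge \frac{EH}{1296\cdot108}.$$

For the last assertion, take $H=\lfloor E/12\rfloor$ in the lower bound, and use $h(x_0)\le E$ in the upper bound. □

## 5 Comments and discussion

(a) *Memory requirements.* In a finite game, every finite counter value above $|X_p|$ may be replaced by $|X_p|$. Proposition 4.2 remains true. The proof of Theorem 4.3 uses only whether a counter is finite, and increases from values below $h(x)\le|X_p|$, so it is unaffected. Thus LC needs $|Z|$ counters of $\lceil\log_2(|X_p|+2)\rceil$ bits each, besides the strategy and the view of the current play. Because of these counters, LC is not a 1-learning rule in the strict sense of [3].

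(b) *Knowing where a cycle closes.* In Theorem 4.5 the player does not see where the trace returns. Suppose that after a draw $p$ is also told which own position would come next if the play went on. Even then, $\Omega(E^2/\log E)$ draws can be forced.

To see this, use a binary tree of height $L$, with one position per vertex and only round 1 in each test. A complete root test answers at least $2^L$ strategies, and its list is a leaf-to-root path of $L+1$ positions. A route ends either with a move that is not right, or at a position outside this list. In the latter case that position is numbered after the first position of the route. So $q$ can always return to the first position of the route, and the extra information is void. With $\lceil2^L/L\rceil$ root tests we obtain $O(2^L)$ edges and at least $4^L/L$ draws.

(c) *Seeing the whole trace.* If $p$ observes entire traces in a finite game, a linear bound does hold, by the optimistic method familiar from the parti-game algorithm [7]. The player records all edges and all lost terminal positions seen. A position outside $X_p$ with no recorded edge is treated as a won terminal position, unless it is recorded as lost. The player then uses a strategy that is winning at every winning position of this recorded game, obtained by the usual backward construction [3, Section 3].

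Winning positions of the real game are winning in the recorded one. Hence every play through such a position that is not won reveals a new edge or a new lost terminal position. The quadratic cost in Corollary 4.6 is therefore due to independence.

(d) *Open problems.* The proof of Theorem 4.5 uses that the rule is deterministic. We do not know whether a randomized independent rule can reduce the expected number of plays not won to $o(E^2)$. Nor do we know the exact order, between $E^2/\log E$ and $E^2$, in the setting of (b).
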